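\documentclass{article}

\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newenvironment{prf}{\par\noindent\underline{Proof:}\ }{\ q.e.d.\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\res}{\operatorname{res}}

\title{Reweighted averaging: Sharp order $3/2$ for the direct transcription of path-constrained optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how accurately a path-constrained optimal control problem is represented by controls that are constant on the intervals of a mesh of width $h$. The data are smooth and the velocity sets are convex, but the optimal control is merely measurable.

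For general non-linear dynamics the known estimates are of first order. We prove that cost and constraints can be met up to $\cO(h^{3/2})$, for any number of state equations of any index and of state inequalities of order two or higher. No constraint qualification, coercivity or commutativity is needed. The exponent $3/2$ is optimal, even for polynomial data.

We also find the exact order in two neighboring cases. It is $1$ when arbitrary first-order state inequalities are admitted, and neither higher polynomial degree nor mesh adaptation improves it. It is $2$, for all these constraints, when the controlled vector fields commute and the mesh is uniform.
\end{abstract}

\section{Introduction}
We study the discretization of the optimal control problem
\begin{subequations}\label{eqn:OCP}
\begin{align}
&\min_{x,u} & &g\big(x(T)\big)\\
&\text{s.t.} & &\dot x=f(x,u)\,,\quad x(0)=x_0\,,\quad u(t)\in U\,,\label{eqn:ODE}\\
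& & &b\big(x(T)\big)=0\,,\\
& & &c_j\big(x(t)\big)=0\ \ (j\in\cI_=)\,,\qquad c_j\big(x(t)\big)\le 0\ \ (j\in\cI_\le)\,,\label{eqn:path}
\end{align}
\end{subequations}
where $t\in[0,T]$, $x(t)\in\R^n$, and $u$ is measurable. We write $g^\star$ for the optimal value. Time-dependent data and running costs are included by adding states. We make two assumptions.
\begin{itemize}
\item[(A1)] $U$ is a compact metric space and $f$ is continuous. The functions $f(\cdot,u)$, $g$, $b$, $c_j$ are bounded in $C^{1,1}$, uniformly in $u$. That is, they are bounded and have bounded Lipschitz-continuous derivatives.
\item[(A2)] The set $f(x,U)$ is convex for every $x$.
\end{itemize}
The constants $C$, and those in $\cO(\cdot)$, depend only on $n$, $T$, the number of constraints, a bound on $|x_0|$, and the bounds in (A1), unless further hypotheses are stated.

A \textit{mesh} is any partition $0=t_0<\dots<t_N=T$ into intervals $I_k=[t_{k-1},t_k]$ of length at most $h\le1$. A \textit{step control} is constant in the interior of each $I_k$. With $\delta:=\sum_{\cI_=}|c_j|+\sum_{\cI_\le}\max\{c_j,0\}$ we measure infeasibility by
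\begin{align*}
\viol(x):=|b(x(T))|+\|\delta(x)\|_{L^\infty}\,,\qquad \res(x):=|b(x(T))|+\|\delta(x)\|_{L^2}\,.
\end{align*}
Our upper bounds hold for the stronger measure $\viol$ and our lower bounds for the weaker measure $\res$.

\paragraph{Penalty-barrier transcription}
The interior-point method of Neuenhofen \cite{PPD} is built for the penalty-barrier programs that arise when path-constrained problems are discretized. It is meant to work without independent constraints and without a regular Hessian, and its test set contains singular arcs and state constraints. The mesh there is chosen by comparison with reference solutions. The accompanying error analysis assumes that the unknown solution is piecewise smooth \cite[Assumption~4.1]{Transcription}, or that it is well approximated by piecewise polynomials \cite[(A.5)]{NK}.

This leaves open how fine the mesh must be when the discretization is granted as few assumptions as the solver. The answer fixes the size of the non-linear program and the useful size of the penalty parameter.

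\paragraph{Reweighted averaging}
We call an inequality $j\in\cI_\le$ \textit{of higher order} if $\nabla c_j(x)\tp f(x,u)$ does not depend on $u$, and \textit{of first order} otherwise. Bounds and obstacles for the position of a mechanical system are of higher order.

Suppose there are no first-order inequalities. Our main result, Theorem~\ref{thm:main}, then says that for every feasible pair $(x,u)$ and every mesh there is a step control whose trajectory $x_h$ satisfies
\begin{align}\label{eqn:intro}
\|x_h-x\|_\infty\le Ch\,,\qquad |x_h(T)-x(T)|+\viol(x_h)\le Ch^{3/2}\,.
\end{align}
First-order inequalities contribute an additional explicit term. It is of the same size when they have finitely many non-degenerate junctions. Table~\ref{tab:orders} lists the resulting worst-case orders.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{5.0cm}|p{2.3cm}|c|l|}
\hline
path constraints & dynamics & order & sharp by\\ \hline\hline
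equations; higher-order inequalities; first-order inequalities with finitely many non-degenerate junctions & general & $3/2$ & Problems 1, 2\\ \hline
arbitrary & general & $1$ & Problem 4\\ \hline
arbitrary & commuting, uniform mesh & $2$ & Section~\ref{sec:comm}\\ \hline
\end{tabular}
\caption{Exact orders of step controls under (A1), (A2).}\label{tab:orders}
\end{table}

The obvious step control is the average of $u$ over each interval. It loses an area of size $h^2$ per interval, and the Lie brackets of the system turn these losses into an error of size $h$. The losses must be made good without leaving \eqref{eqn:path}, although we cannot assume any control authority over the constraints. We therefore only change how long each value of the given control is used. A linear feedback chooses these changes so that, on average, they cancel the lost area. On a time window of length $\ell$ this disturbs the constraints by $\cO(h\ell)$ and leaves a mean defect $\cO(h^2)$. The total $h\ell+h^2/\ell$ is smallest for $\ell=\sqrt h$.

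\subsection{Literature review}
The existing error estimates are of three kinds.

The first kind assumes a regular solution. Dontchev and Hager \cite{DH} and Bonnans and Festa \cite{BF} prove first-order estimates for the discrete solution of state-constrained problems under independence and second-order sufficient conditions. The penalty analysis in \cite{NK} avoids such conditions, but its rate comes from an assumed approximability of the solution.

The second kind makes assumptions on the data only. Dontchev and Farkhi \cite{DF} prove first order for convex Lipschitz differential inclusions. Baier, Chahma and Lempio \cite{BCL} prove first order with state constraints under an inward-pointing condition. To our knowledge, first order is the best published rate for \eqref{eqn:OCP} in this generality.

The third kind goes beyond first order for problems without path constraints. Veliov \cite{V97} treats control-affine systems with commuting fields. He obtains order $2$ for optimal values and order $3/2$ for non-convex reachable sets; see also \cite{V10}. So the exponent $3/2$ has appeared before, as an upper bound in a different setting. Krastanov and Veliov \cite{KV} obtain a second-order scheme for two non-commuting fields from an explicit parametrization of the reachable set of the Brockett integrator. The one-step error of moment-matching schemes is analyzed in \cite{GC}.

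Several of our tools are classical. That trajectories are governed by the first two iterated integrals of the control is a basic fact of rough path theory \cite{Lyons}; Lemma~\ref{lem:stab} is an elementary instance. Variations by change of time go back to Agrachev and Gamkrelidze \cite{AG}. We also use the following two theorems.
\begin{itemize}
\item \textit{Hobby and Rice} \cite{HR}. For every integrable $\gamma:[0,\ell]\to\R^m$ there is $\sigma:[0,\ell]\to\{-1,1\}$ with at most $m$ sign changes such that $\int_0^\ell\sigma\gamma=0$.
\item \textit{B\'ar\'any and Grinberg} \cite{BG}. Let $M_1,M_2,\dots$ be subsets of the unit ball of a $d$-dimensional normed space, each with $0$ in its convex hull. Then there are $e_i\in M_i$ with $\|e_1+\dots+e_k\|\le2d$ for all $k$.
\end{itemize}

\subsection{Structure}
Section~2 constructs the step control and Section~3 proves its error bound. Section~4 draws consequences for commuting fields, first-order inequalities, exact feasibility and the penalty-barrier program. Section~5 proves lower bounds on four test problems. Section~6 says what remains open.

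\section{Reweighted averaging}
We fix a feasible pair $(x,u)$ and a mesh.

\paragraph{Lifting}
Let $A(s):=\partial_xf(x(s),u(s))$ and $a(s):=f(x(s),u(s))-A(s)x(s)$. We collect these in
\begin{align*}
v(s):=\big(1,a(s),A(s)\big)\in\R^m\,,\qquad m:=1+n+n^2\,,
\end{align*}
so that $|v|\le\Lambda$ for a constant $\Lambda$. We define $F(y)\in\R^{n\times m}$ by $F(y)(v_1,a,A):=a+Ay$. Then $\dot x=F(x)v$, and by (A1)
\begin{align}\label{eqn:jet}
F(y)v(s)=f\big(y,u(s)\big)+\cO\big(|y-x(s)|^2\big)\,.
\end{align}
We first replace $v$ by a step function $\bar v$ and return to $U$ at the very end. We write $Z,\bar Z$ for the primitives of $v,\bar v$ that vanish at $0$. The quality of $\bar v$ is measured by
\begin{align}\label{eqn:wE}
w:=\bar Z-Z\,,\qquad E(t):=\int_0^t\big(w\,\bar v\tp-v\,w\tp\big)\dd s\ \in\R^{m\times m}\,.
\end{align}
We call $E$ the \textit{area defect}.

\paragraph{Windows}
Let $K$ be a constant, to be fixed in the proof of Theorem~\ref{thm:main}. An interval $I_k$ is \textit{critical} if, for some first-order inequality, $c_j(x(\cdot))$ exceeds $-Kh$ somewhere in $I_k$ but does not vanish on all of $I_k$. Let $\Gamma$ be any union of mesh intervals that contains the critical ones. Let $|\Gamma|$ be its length and $\nu$ the number of its connected components. We set
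\begin{align}\label{eqn:eps}
\varepsilon:=h^{3/2}+h\,|\Gamma|+h^2\,\nu\,.
\end{align}
Without first-order inequalities we take $\Gamma=\emptyset$, and then $\varepsilon=h^{3/2}$.

On the intervals of $\Gamma$ we let $\bar v$ be the plain average of $v$. We group the other intervals, from left to right, into \textit{windows} of consecutive intervals. A window is closed as soon as its length reaches $\sqrt h$, or when it meets $\Gamma$ or $T$. Each window has length at most $2\sqrt h$, and there are at most $T/\sqrt h+\nu+1$ windows. When we discuss a single window $J$ we shift time so that $J=[0,\ell]$.

\paragraph{Weights}
Let $R:=12m(m+1)\Lambda$. A \textit{weight} on $J$ is a measurable function $\alpha:J\to[-\frac12,\frac12]$ such that
\begin{align*}
z(s):=\int_0^s\alpha v\qquad\text{satisfies}\qquad \|z\|_\infty\le Rh\,,\quad z(\ell)=0\,.
\end{align*}
If $\alpha$ is a weight then so is $-\alpha$. The first component of $Y:=Z+z$ is an increasing bijection of $J$. Let $s_k$ be the point that it maps to $t_k$, and let $S_k:=[s_{k-1},s_k]$. Then $|s_k-t_k|\le Rh$, and $\dd\pi_k:=(1+\alpha)\dd s/|I_k|$ is a probability measure on $S_k$. The weight defines the step function
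\begin{align}\label{eqn:vbar}
\bar v:=\int v\dd\pi_k\quad\text{on }I_k\,.
\end{align}
Thus $\bar Z$ is the polygon with vertices $\bar Z(t_k)=Y(s_k)$. We write $E_\alpha$ for its area defect $E(\ell)$, and we record the deviation of $Y$ from the polygon in
\begin{align*}
\xi_\alpha:=(1+\alpha)(\bar Y_k-Y)\quad\text{on }S_k\,,\qquad \bar Y_k:=\tfrac12\big(Y(s_{k-1})+Y(s_k)\big)\,.
\end{align*}
On $\Gamma$, formula \eqref{eqn:vbar} holds with the uniform measure $\pi_k$ on $I_k$.

\paragraph{Feedback}
Let $\Xi$ be the convex set of all measurable $\xi:J\to\R^m$ with
\begin{align*}
\|\xi\|_\infty\le\Lambda h\,,\qquad \Big\|\int_0^s(\xi v\tp+v\xi\tp)\Big\|_2\le\Lambda^2h^2\quad\forall s\in J\,.
\end{align*}
Given $\xi\in\Xi$, we put $r:=4\sqrt m\,\Lambda h$ and define two matrix functions by
\begin{align}\label{eqn:feedback}
W(s):=r^2I-\int_0^s(\xi v\tp+v\xi\tp)\,,\qquad \dot\Psi=-v\,\xi\tp W^{-1}\Psi\,,\quad\Psi(0)=rI\,.
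\end{align}
The columns $\psi_1,\dots,\psi_m$ of $\Psi$ satisfy $\dot\psi_i=\beta_iv$ with the scalar $\beta_i:=-\xi\tp W^{-1}\psi_i$. The theorem of Hobby and Rice gives sign functions $\sigma_i$ with $\int_J\sigma_i\beta_iv=0$. We set
\begin{align}\label{eqn:alpha}
\alpha_i:=\sqrt m\,\sigma_i\beta_i\,,\qquad i=1,\dots,m\,.
\end{align}
We will see that these are weights, and that on average they create the area $-\int_J\xi v\tp$. They also move the points $s_k$ and thereby change the area that is lost. For this reason Algorithm~\ref{algo:RA} iterates the feedback, so that each round compensates the loss of the round before.

\begin{algorithm}
\caption{Reweighted averaging}\label{algo:RA}
\begin{algorithmic}[1]
\Procedure{Reweight}{$x,u,\text{mesh},\Gamma$}
\State $P:=\lceil h^{-1/2}\rceil$
\For{each window $J$}
\State $\xi^0:=0$, \ $\cL_J:=$ empty list
\For{$p=0,\dots,P-1$}
\State Compute $\alpha_1,\dots,\alpha_m$ from $\xi^p$ by \eqref{eqn:feedback}, \eqref{eqn:alpha}.
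\State Append $\pm\alpha_1,\dots,\pm\alpha_m$ to $\cL_J$.
\State $\xi^{p+1}:=\frac1{2m}\sum_i(\xi_{\alpha_i}+\xi_{-\alpha_i})$
\EndFor
\EndFor
\State Select one weight from each $\cL_J$ as in Lemma~\ref{lem:select}. This defines $\bar v$.
\State Solve $\dot{\bar x}=F(\bar x)\bar v$, $\bar x(0)=x_0$. Put $\bar x_k:=\bar x\big(\frac12(t_{k-1}+t_k)\big)$.
\State Choose $u_k\in U$ with $f(\bar x_k,u_k)=\int f(\bar x_k,u(s))\dd\pi_k(s)$.\label{line:real}
\State \Return the step control $u_h$ with values $u_1,\dots,u_N$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The choice in line~\ref{line:real} is possible because $f(\bar x_k,U)$ is compact and convex. The algorithm takes the continuous solution as input. Its purpose is to prove that the discretized problem contains a good point.

\section{Proof of convergence}
The first subsection reduces the error in the state to $w$ and $E$. The second bounds these on one window. The third joins the windows and checks the constraints.

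\subsection{The error in the state}

\begin{lem}[Stability]\label{lem:stab}
Let $\dot x=F(x)v$ and $\dot{\bar x}=F(\bar x)\bar v$ with $x(0)=\bar x(0)$ and $|v|,|\bar v|\le\Lambda$. Here $F=(f_1,\dots,f_m)$ is any matrix function that is bounded in $C^{1,1}$ on a convex set containing both trajectories. Then
\begin{align*}
\|\bar x-x\|_\infty\le C\|w\|_\infty\,,\qquad \|\bar x-x-F(x)w\|_\infty\le C\big(\|E\|_\infty+\|w\|_\infty^2\big)\,.
\end{align*}
\end{lem}
\begin{prf}
The function $e:=\bar x-x-F(x)w$ satisfies $e(0)=0$ and
\begin{align*}
\dot e=\big(F(\bar x)-F(x)\big)\bar v-\sum_jw_jf_j'(x)F(x)v\,.
\end{align*}
Hence $|\dot e|\le C(|e|+|w|)$, and Gronwall's lemma gives the first bound. We now expand $F(\bar x)$ around $x$ and insert $\bar x-x=F(x)w+e$. With $G_{ij}:=f_j'f_i$ we obtain
\begin{align}\label{eqn:edot}
\dot e=\sum_{i,j}G_{ij}(x)\,\dot E_{ij}+\cO\big(|e|+\|w\|_\infty^2\big)\,.
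\end{align}
Since $G_{ij}(x(t))$ is Lipschitz in $t$, integration by parts bounds the integral of the sum over any $[0,t]$ by $C\|E\|_\infty$. Gronwall's lemma gives the second bound.
\end{prf}

\subsection{A single window}
The first lemma describes the effect of an arbitrary weight. Its part (ii) is what protects the path constraints.

\begin{lem}[One weight]\label{lem:weight}
For every weight $\alpha$ on $J=[0,\ell]$ the following holds.
\begin{itemize}
\item[(i)] $\|w\|_\infty\le Ch$, $w(\ell)=0$, and the first component of $w$ vanishes.
\item[(ii)] If $q:J\to\R^m$ is $L$-Lipschitz and $q\tp v=0$ almost everywhere, then $\|q\tp w\|_\infty\le CL\,h\,\ell$.
\item[(iii)] $\xi_\alpha\in\Xi$, and
\begin{align}\label{eqn:split}
E_\alpha=\int_J(zv\tp-vz\tp)+\int_Jz\dot z\tp+\int_J\xi_\alpha v\tp\,.
\end{align}
\end{itemize}
\end{lem}
\begin{prf}
For $t\in I_k$, the vector $w(t)$ is a convex combination of the two vectors
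\begin{align*}
Y(s)-Z(t)=z(s)+\int_t^sv\,,\qquad s\in\{s_{k-1},s_k\}\,,
\end{align*}
and $|s-t|\le(R+1)h$. Together with $z(\ell)=0$ and $v_1=\bar v_1=1$ this gives (i).

For (ii) we use $q\tp\dot z=\alpha\,q\tp v=0$. It gives
\begin{align*}
q(t)\tp z(s)&=\big(q(t)-q(s)\big)\tp z(s)+\int_0^s\dot q\tp z\,,\\
q(t)\tp\int_t^sv&=\int_t^s\big(q(t)-q(s')\big)\tp v(s')\dd s'\,.
\end{align*}
Both right-hand sides are bounded by $CLh\ell$.

We turn to (iii). The arc $Y(S_k)$ has length at most $\Lambda|I_k|$. So $|Y-\bar Y_k|\le\Lambda h/2$ on $S_k$, and $|\xi_\alpha|\le\Lambda h$. On $S_k$ we have
\begin{align*}
\xi_\alpha v\tp+v\xi_\alpha\tp=-\frac{\mathrm d}{\mathrm ds}\,(Y-\bar Y_k)(Y-\bar Y_k)\tp\,.
\end{align*}
The differentiated matrix has norm at most $\Lambda^2h^2/4$ and takes the same value at both ends of $S_k$. Hence $\xi_\alpha\in\Xi$.

Since $w$ and $z$ vanish at both ends of $J$, integration by parts gives
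\begin{align*}
E_\alpha=\int_J\bar Z\dd\bar Z\tp-\int_JZ\dd Z\tp\,,\quad
\int_JY\dd Y\tp-\int_JZ\dd Z\tp=\int_J(zv\tp-vz\tp+z\dot z\tp)\,.
\end{align*}
Finally, $\bar Z$ is affine on $I_k$, so $\int_{I_k}\bar Z\dd\bar Z\tp=\int_{S_k}\bar Y_k\dd Y\tp$. Summation over $k$ yields $\int_J\bar Z\dd\bar Z\tp-\int_JY\dd Y\tp=\int_J\xi_\alpha v\tp$.
\end{prf}

The first term in \eqref{eqn:split} is odd in $\alpha$. The third is the area lost by averaging. The next lemma shows that the second can be prescribed.

\begin{lem}[Compensation]\label{lem:comp}
For every $\xi\in\Xi$, the functions $\alpha_i$ in \eqref{eqn:alpha} are weights. With $z_i(s):=\int_0^s\alpha_iv$ they satisfy
\begin{align*}
\frac1m\sum_{i=1}^m\int_Jz_i\dot z_i\tp=-\int_J\xi v\tp+\cO(h^2)\,.
\end{align*}
\end{lem}
\begin{prf}
By the definition of $\Xi$, the eigenvalues of $W$ lie in $[r^2/2,\,2r^2]$. Both $W$ and $\Psi\Psi\tp$ solve the linear initial value problem
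\begin{align*}
\dot X=-v\xi\tp W^{-1}X-XW^{-1}\xi v\tp\,,\qquad X(0)=r^2I\,.
\end{align*}
Hence $\Psi\Psi\tp=W$. This has three consequences:
\begin{align}\label{eqn:three}
|\psi_i|\le\sqrt2\,r\,,\qquad \sum_i\beta_i^2=\xi\tp W^{-1}\xi\le\frac1{8m}\,,\qquad \sum_i\psi_i\dot\psi_i\tp=\Psi\dot\Psi\tp=-\xi v\tp\,.
\end{align}
The second gives $|\alpha_i|\le1/2$. The choice of $\sigma_i$ gives $z_i(\ell)=0$. The function $\sigma_i$ is constant on each of at most $m+1$ pieces, and $\dot z_i=\sqrt m\,\sigma_i\dot\psi_i$. Therefore $|z_i|\le\sqrt m\,(m+1)\cdot2\sqrt2\,r\le Rh$, and $\alpha_i$ is a weight.

On each piece, $z_i=\sqrt m\,\sigma_i\psi_i+\gamma$ with a constant vector $\gamma=\cO(h)$. The integral of $\gamma\dot z_i\tp$ over the piece is $\gamma$ times an increment of $z_i\tp$, which is $\cO(h^2)$. Thus $\int_Jz_i\dot z_i\tp=m\int_J\psi_i\dot\psi_i\tp+\cO(h^2)$. We sum over $i$ and use the third relation in \eqref{eqn:three}.
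\end{prf}

\begin{lem}[Mean defect]\label{lem:mean}
The list $\cL_J$ is well defined, and the arithmetic mean $\bar E_J$ of the matrices $E_\alpha$, $\alpha\in\cL_J$, is $\cO(h^2)$.
\end{lem}
\begin{prf}
By Lemmas~\ref{lem:weight} and \ref{lem:comp} and the convexity of $\Xi$, every $\xi^p$ lies in $\Xi$. We average \eqref{eqn:split} over the $2m$ weights of round $p$. The odd term cancels, and Lemma~\ref{lem:comp} leaves
\begin{align*}
\int_J(\xi^{p+1}-\xi^p)v\tp+\cO(h^2)\,.
\end{align*}
The average over $p$ telescopes to $P^{-1}\int_J\xi^Pv\tp+\cO(h^2)$. The first term has norm at most $\Lambda^2h\ell/P\le2\Lambda^2h^2$.
\end{prf}

\subsection{The whole horizon}

\begin{lem}[Selection]\label{lem:select}
One weight can be selected from each list $\cL_J$ such that on $[0,T]$
\begin{align*}
\|w\|_\infty\le Ch\,,\qquad w(T)=0\,,\qquad\|E\|_\infty\le C\varepsilon\,.
\end{align*}
\end{lem}
\begin{prf}
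For any selection, $w$ vanishes at the ends of all windows and at the mesh points in $\Gamma$. So on each window $w$ is the function of Lemma~\ref{lem:weight}, and on $\Gamma$ we have $|w|\le2\Lambda h$. This proves the first two claims. It also gives $\|\dot E\|\le Ch$. Therefore $\Gamma$ contributes at most $Ch|\Gamma|$ to $E(t)$, and any part of one window contributes at most $Ch^{3/2}$.

The set $\{E_\alpha-\bar E_J:\alpha\in\cL_J\}$ lies in a ball of radius $Ch^{3/2}$ in $\R^{m\times m}$ and has $0$ in its convex hull. By the theorem of B\'ar\'any and Grinberg there is a selection for which all partial sums of $E_\alpha-\bar E_J$, taken over the windows from left to right, are $\cO(h^{3/2})$. By Lemma~\ref{lem:mean}, the partial sums of $\bar E_J$ are bounded by $Ch^2(T/\sqrt h+\nu+1)$. Each of the four contributions is at most $C\varepsilon$.
\end{prf}

Lemmas~\ref{lem:stab} and \ref{lem:select} give
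\begin{align}\label{eqn:expand}
\|\bar x-x\|_\infty\le Ch\,,\qquad \bar x=x+F(x)w+\cO(\varepsilon)\,.
\end{align}
The constants here do not depend on $K$. We now undo the lifting.

\begin{lem}[Realization]\label{lem:real}
The trajectory $x_h$ of $u_h$ satisfies $\|x_h-\bar x\|_\infty\le Ch^2$.
\end{lem}
\begin{prf}
Let $d_k(y):=\int f(y,u(s))\dd\pi_k(s)-f(y,u_k)$. For $t\in I_k$ and $s$ in the support of $\pi_k$ we have $|\bar x(t)-x(s)|\le Ch$. So \eqref{eqn:jet} gives
\begin{align*}
\dot{\bar x}-f(\bar x,u_k)=d_k(\bar x)+\cO(h^2)\quad\text{on }I_k\,.
\end{align*}
On $I_k$ the curve $\bar x$ has a bounded second derivative. Hence $d_k(\bar x(\cdot))$ has a bounded Lipschitz derivative there. By line~\ref{line:real} it vanishes at the midpoint. Its integral is therefore $\cO(|I_k|^3)$ over $I_k$ and $\cO(h^2)$ over any part of $I_k$. It follows that $\bar x(t)=x_0+\int_0^tf(\bar x,u_h)+\cO(h^2)$ for all $t$. Gronwall's lemma gives the claim.
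\end{prf}

We are ready for the main theorem.

\begin{thm}[Order $3/2$]\label{thm:main}
Assume (A1) and (A2). There are constants $K$ and $C$ such that, for every feasible pair $(x,u)$ of \eqref{eqn:OCP}, every mesh, and every union $\Gamma$ of mesh intervals that contains the critical ones, there is a step control whose trajectory satisfies
\begin{align*}
\|x_h-x\|_\infty\le Ch\,,\qquad |x_h(T)-x(T)|+\viol(x_h)\le C\big(h^{3/2}+h|\Gamma|+h^2\nu\big)\,.
\end{align*}
In particular, \eqref{eqn:intro} holds if there are no first-order inequalities.
\end{thm}
\begin{prf}
By \eqref{eqn:expand} and Lemma~\ref{lem:real} we have $\|x_h-x\|_\infty\le C_0h$ with $C_0$ independent of $K$. Since $w(T)=0$, we also have $|x_h(T)-x(T)|\le C\varepsilon$, and hence $|b(x_h(T))|\le C\varepsilon$. We fix $K:=1+C_0\max_j\|\nabla c_j\|_\infty$.

Let $c$ be one of the path constraints and put $\varphi(t):=c(x(t))$. Then
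\begin{align}\label{eqn:cexp}
c(x_h)=\varphi+\nabla c(x)\tp F(x)w+\cO(\varepsilon)\,.
\end{align}

First let $t$ lie in an interval $I_k$ of $\Gamma$. Then $\bar Z(t)=\int Z\dd\mu$ for a probability measure $\mu$ on $\{t_{k-1},t_k\}$. For $|s-t|\le2h$ we have
\begin{align*}
\varphi(s)=\varphi(t)+\nabla c(x(t))\tp F(x(t))\big(Z(s)-Z(t)\big)+\cO(h^2)\,.
\end{align*}
Integration with respect to $\mu$ turns \eqref{eqn:cexp} into
\begin{align}\label{eqn:convex}
c(x_h(t))=\int\varphi\dd\mu+\cO(\varepsilon)\,.
\end{align}
As $x$ is feasible, the constraint is violated by at most $C\varepsilon$.

Now consider a window $J$. If $c$ is a first-order inequality, then on each closed interval of $J$ we have either $\varphi\equiv0$ or $\varphi\le-Kh$. Neighboring intervals share a point, so the same alternative holds on all of $J$. If $\varphi\le-Kh$ then $c(x_h)\le0$ on $J$ by the choice of $K$.

In every remaining case $\dot\varphi$ is $C$-Lipschitz on $J$. Indeed, either $\varphi\equiv0$ on $J$, or $c$ is of higher order and $\dot\varphi=\nabla c(x)\tp f(x,u_0)$ for any fixed $u_0\in U$. Thus
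\begin{align*}
q:=F(x)\tp\nabla c(x)-\dot\varphi\cdot(1,0,\dots,0)\tp
\end{align*}
is $C$-Lipschitz, and $q\tp v=\nabla c(x)\tp\dot x-\dot\varphi=0$. Lemma~\ref{lem:weight}(i),(ii) gives $\nabla c(x)\tp F(x)w=q\tp w=\cO(h^{3/2})$. By \eqref{eqn:cexp}, $c(x_h)=\varphi+\cO(\varepsilon)$ on $J$.
\end{prf}

Optimality of $(x,u)$ was not used, so the theorem applies to local and global minimizers alike. The choice $\Gamma=[0,T]$ is always allowed and recovers the classical first-order bound.

\section{Practical consequences}
We draw four consequences:
\begin{itemize}
\item order $2$ for commuting vector fields;
\item order $3/2$ for first-order inequalities with finitely many junctions;
\item exactly feasible step controls;
\item a choice of the parameters in the penalty-barrier program.
\end{itemize}

\subsection{Commuting vector fields}\label{sec:comm}
The next theorem covers every control-affine system with a single input or with a constant input matrix.

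\begin{thm}[Order $2$]\label{thm:comm}
Let $f(x,u)=f_1(x)+\sum_{i=2}^mu_if_i(x)$, with $U$ compact and convex and all data bounded in $C^{1,1}$. Assume $f_j'f_i=f_i'f_j$ for $i,j\ge2$. Then for arbitrary constraints \eqref{eqn:path}, every feasible pair and every uniform mesh there is a step control with
\begin{align*}
\|x_h-x\|_\infty\le Ch\,,\qquad|x_h(T)-x(T)|+\viol(x_h)\le Ch^2\,.
\end{align*}
\end{thm}
\begin{prf}
We need no lifting and put $v:=(1,u)$, $F:=(f_1,\dots,f_m)$. Let $\bar Z$ be the polygon that agrees with $Z$ at $0$ and $T$ and has the inner vertices
\begin{align*}
\bar Z(t_k):=\frac1h\int_{t_k-h/2}^{t_k+h/2}Z\,.
\end{align*}
Each slope $\bar v$ is an integral of $v$ against a non-negative density. Its first component is $1$, so the density has mass one. Thus $\bar v=(1,u_h)$ with a step control $u_h$. Further, $\|w\|_\infty\le Ch$ and $w(T)=0$. The trapezoidal rule is exact for $\bar Z$, so
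\begin{align*}
\int_0^{t_k}\bar Z=\frac h2\bar Z(0)+\int_{h/2}^{t_k-h/2}Z+\frac h2\bar Z(t_k)=\int_0^{t_k}Z+\cO(h^2)\,.
\end{align*}
Hence $E_{i1}=-E_{1i}=\int_0^tw_i=\cO(h^2)$. For $i,j\ge2$ we have $G_{ij}=G_{ji}$, so these entries enter \eqref{eqn:edot} only through $E_{ij}+E_{ji}=w_iw_j=\cO(h^2)$. The proof of Lemma~\ref{lem:stab} now gives $x_h=x+F(x)w+\cO(h^2)$.

Finally, each $\bar Z(t)$ is an average of values $Z(s)$ with $|s-t|\le2h$. So \eqref{eqn:convex} holds for all $t$, with $h^2$ in place of $\varepsilon$.
\end{prf}

The order $2$ cannot be improved. For $\dot y=u\in[0,1]$ and the constraint $y=t^2/2$ on $[0,1]$, a polygon has to approximate a parabola.

\subsection{Finitely many junctions}

\begin{cor}\label{cor:junction}
Suppose that for each first-order inequality the contact set $A_j:=\{t:c_j(x(t))=0\}$ is a finite union of points and intervals. If it is not empty, suppose that $c_j(x(t))\le-\kappa\operatorname{dist}(t,A_j)^2$ with $\kappa>0$. Then \eqref{eqn:intro} holds for all small $h$, with $C$ depending also on $\kappa$ and the number of junctions.
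\end{cor}
\begin{prf}
For small $h$, a constraint with $A_j=\emptyset$ produces no critical interval. Any other critical interval contains a point outside $A_j$ and a point within $\sqrt{Kh/\kappa}$ of $A_j$. So it lies within $\sqrt{Kh/\kappa}+h$ of a boundary point of $A_j$. Let $\Gamma$ consist of the mesh intervals that meet these neighborhoods. Then $|\Gamma|=\cO(\sqrt h)$ and $\nu=\cO(1)$.
\end{prf}

The hypothesis concerns only the contact sets. The control may still chatter or be singular.

\subsection{Exact feasibility}

\begin{cor}
Suppose there is no terminal constraint and all path constraints are inequalities of higher order. Suppose that tightening them to $c_j\le-\beta$ raises the optimal value by at most $L\beta$ for all small $\beta>0$. Then on every sufficiently fine mesh there is a step control that satisfies the constraints at all times and has cost at most $g^\star+C(1+L)h^{3/2}$.
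\end{cor}
\begin{prf}
Let $C_1$ be a constant in \eqref{eqn:intro} that is valid for all the constraints $c_j+\beta\le0$ with $0\le\beta\le1$. Choose $\beta=C_1h^{3/2}$ and apply \eqref{eqn:intro} to an $h^{3/2}$-optimal pair of the tightened problem.
\end{prf}

\subsection{The penalty-barrier program}
Let $U=[-1,1]^{n_u}$ and let $f$ be Lipschitz in $u$. We consider the following variant of the functional in \cite{PPD,NK}, with exact integrals:
\begin{align*}
\phi(y,u)&:=g(y(T))+\frac{\eta(y,u)^2}{2\omega}-\tau\int_0^T\sum_i\log(1-u_i^2)\dd t\,,\\
\eta(y,u)^2&:=\|\dot y-f(y,u)\|_{L^2}^2+\res(y)^2\,.
\end{align*}
It is minimized subject to $y(0)=x_0$ over any finite element space that contains the continuous piecewise quadratic states and the step controls.

\begin{cor}
Suppose \eqref{eqn:intro} holds for an optimal pair. Choose $\omega=h^{3/2}$ and $\tau=h^2$. Then every finite element pair $(y,u)$ that minimizes $\phi$ up to $h^{3/2}$ satisfies
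\begin{align*}
g(y(T))\le g^\star+Ch^{3/2}\,,\qquad \eta(y,u)\le Ch^{3/4}\,.
\end{align*}
If the problem is calm, in the sense that $g(y(T))\ge g^\star-L\,\eta(y,u)$ for all pairs, then $|g(y(T))-g^\star|+\eta(y,u)\le C(1+L)^2h^{3/2}$.
\end{cor}
\begin{prf}
On each interval, $\dot x_h=f(x_h,u_k)$ has a Lipschitz derivative. So the quadratic interpolant $\tilde x$ approximates $x_h$ and $\dot x_h$ up to $\cO(h^2)$. The pair $(\tilde x,(1-h^2)u_h)$ has $\eta=\cO(h^{3/2})$ and a barrier term $\cO(h^2|\log h|)$. Hence $\inf\phi\le g^\star+C\omega$. The barrier is non-negative, so
\begin{align*}
g(y(T))+\frac{\eta(y,u)^2}{2\omega}\le g^\star+C\omega\,.
\end{align*}
The first two bounds follow because $g$ is bounded. Calmness gives $\eta^2\le2\omega(L\eta+C\omega)$, hence $\eta\le C(1+L)\omega$, and the last bound follows.
\end{prf}

For a calm problem of this class, accuracy $\mathsf{tol}$ therefore requires only $\cO(\mathsf{tol}^{-2/3})$ unknowns. The first-order bound asks for $\cO(\mathsf{tol}^{-1})$.

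\section{Test problems}
We prove lower bounds on the four problems in Table~\ref{tab:problems}. All are control-affine with a compact convex $U$. We cut off their data outside a bounded set that contains all trajectories. Then (A1) and (A2) hold with bounds independent of $N$. In this section $\kappa$ denotes positive constants independent of $N$ and of the mesh.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
\# & path constraints & depends on $N$ & meshes & lower bound\\ \hline\hline
1 & one quadratic equation & initial state & all & $N^{-3/2}$\\
2 & three equations & nothing & all & $N^{-3/2}\log^{-7}N$\\
3 & one linear inequality & running cost & uniform & $N^{-3/2}$\\
4 & four linear inequalities & initial state & all, any degree & $N^{-1}$\\ \hline
\end{tabular}
\caption{Test problems. $N$ is the number of mesh intervals.}\label{tab:problems}
\end{table}

In Problems 1 and 2 we identify $\R^2$ with $\mathbb C$, write $y\times u:=y_1u_2-y_2u_1$, and let $U$ be the closed unit disc. Both use the following estimate.

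\begin{lem}[Turning]\label{lem:turn}
On some interval, let $u$ be a complex step function with at most $N$ pieces. Let $\vartheta$ be a real function with $|\dot\vartheta|\le2/\ell$ that increases in total by at least $\Theta$, where $0<\Theta\le2N$. Then $\int|u-e^{i\vartheta}|^2\dd t\ge\kappa\,\ell\,\Theta^3/N^2$.
\end{lem}
\begin{prf}
Let $\Delta_k$ be the length of the range of $\vartheta$ on the $k$th piece. We use $\dd t\ge\frac\ell2|\mathrm d\vartheta|$ and minimize over the value of $u$. This shows that the piece contributes at least
\begin{align*}
\frac\ell2\Big(\Delta_k-\frac{4\sin^2(\Delta_k/2)}{\Delta_k}\Big)\ge\kappa\,\ell\min\{\Delta_k^3,\Delta_k\}\,.
\end{align*}
With $\Delta:=\Theta/(2N)\le1$ we have $\min\{\Delta_k^3,\Delta_k\}\ge\Delta^2(\Delta_k-\Delta)$. Since $\sum_k\Delta_k\ge\Theta$, these terms sum to at least $\Delta^2\Theta/2$.
\end{prf}

\paragraph{Problem 1: Circle}
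The states are $y\in\R^2$, $z$, and a constant $\ell$. We minimize $z(2\pi)$ subject to
\begin{align*}
\dot y=u\,,\quad\dot z=\ell-y\times u\,,\quad z(0)=0\,,\quad y(0)=y(2\pi)=(\ell,0)\,,\quad |y|^2-\ell^2=0\,.
\end{align*}
All data are fixed polynomials. We take the initial value $\ell=1/M$ with $M=\lceil\sqrt N\,\rceil$. Feasible trajectories have $\dot z\ge0$. Running $M$ times around the circle at unit speed shows that $g^\star=0$.

\begin{prop}
Every step control with $N$ pieces satisfies
\begin{align*}
\max\{z(2\pi)-g^\star,\ \res\}\ge\kappa N^{-3/2}\,.
\end{align*}
\end{prop}
\begin{prf}
Suppose both quantities are at most $\epsilon\ell^3$, with a small constant $\epsilon$. Put $\varrho:=|y|$ and $c:=\varrho^2-\ell^2$. If $\varrho$ left $[\ell/2,2\ell]$, then $|c|\ge\ell^2/4$ for a time $\ell/4$, so $\|c\|_{L^2}\ge\ell^{5/2}/8$. This is excluded. Hence $y=\varrho e^{i\vartheta}$ with $\vartheta(0)=0$ and $|\dot\vartheta|\le2/\ell$.

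The terminal residual gives $\vartheta(2\pi)=2\pi k+\cO(\epsilon\ell^2)$ with an integer $k$. The bound on the cost says
\begin{align}\label{eqn:area}
\int\varrho^2\dot\vartheta\ge2\pi\ell-\epsilon\ell^3\,.
\end{align}
Since $\int c\,\dot\vartheta=\cO(\epsilon\ell^2)$, this implies $\vartheta(2\pi)\ge2\pi M-\cO(\epsilon)$. So $k\ge M$, and we get the much sharper bound
\begin{align}\label{eqn:wind}
\int\ell^2\dot\vartheta\ge2\pi\ell-\cO(\epsilon\ell^4)\,.
\end{align}
Let $s:=\varrho\dot\vartheta=\langle u,ie^{i\vartheta}\rangle\le1$. Then
\begin{align*}
(\varrho^2+\ell^2)\dot\vartheta=\Big(2\ell+\frac{(\varrho-\ell)^2}{\varrho}\Big)s\le2\ell s+\frac{2c^2}{\ell^3}\,.
\end{align*}
Adding \eqref{eqn:area} and \eqref{eqn:wind} therefore gives $\int(1-s)=\cO(\epsilon\ell^2)$. As $|u|\le1$, we have $|u-ie^{i\vartheta}|^2\le2(1-s)$, so $\int|u-ie^{i\vartheta}|^2=\cO(\epsilon\ell^2)$. But Lemma~\ref{lem:turn} with $\Theta=M$ bounds this integral below by $\kappa M^2/N^2\ge\kappa\ell^2$. For small $\epsilon$ this is a contradiction.
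\end{prf}

The constant in Theorem~\ref{thm:main} is uniform for bounded initial states. So the exponent $3/2$ in that theorem is optimal.

\paragraph{Problem 2: Shrinking circles}
Up to a logarithm, a single fixed instance shows the same rate. Let $\ell_j:=2^{-j}$ for $j\ge1$. Let $B_1,B_2,\dots$ be consecutive intervals, starting at $0$, of lengths $T_j:=2\pi\ell_j\lceil2^j/j^2\rceil$, and let $T:=\sum_jT_j$. We consider
\begin{align*}
\dot y=u\,,\qquad\dot z=y\times u\,,\qquad y(0)=0\,,\quad z(0)=0\,.
\end{align*}
Let $(y^\star,z^\star)$ be the trajectory of the control $u^\star(t):=\exp(i(t-\min B_j)/\ell_j)$, $t\in B_j$. Then $|y^\star|\le2\ell_j$ on $B_j$. Since $\ell_j/T_j^2$ is bounded, there is a function $a\in C^{1,1}$ with $\ell_j/2\le a\le\ell_j$ on $B_j$. The path constraints are
\begin{align*}
a(t)\big(y-y^\star(t)\big)=0\,,\qquad z-z^\star(t)=0\,.
\end{align*}
They are of class $C^{1,1}$ because $a\dot u^\star$ and $y^\star\times\dot u^\star$ are bounded.

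\begin{prop}
For $N\ge4$, every step control with $N$ pieces satisfies $\res\ge\kappa N^{-3/2}\log^{-7}N$.
\end{prop}
\begin{prf}
Choose $j$ such that $\ell:=\ell_j$ satisfies $\ell^{-2}\le N<4\ell^{-2}$. On $B_j$ we put
\begin{align*}
w:=y-y^\star\,,\qquad d:=z-z^\star-y^\star\times w+2\ell\langle u^\star,w\rangle\,.
\end{align*}
In $L^2(B_j)$ we have $\|w\|\le2\res/\ell$ and $\|d\|\le9\res$. We use $\ell\dot u^\star=iu^\star$, $\langle iu^\star,w\rangle=u^\star\times w$, and $2\langle u^\star,\dot w\rangle\le-|\dot w|^2$, which follows from $|u|\le1$. This gives
\begin{align*}
\dot d=w\times\dot w+2\ell\langle u^\star,\dot w\rangle\le\frac{|w|^2}{2\ell}-\frac\ell2\,|u-u^\star|^2\,.
\end{align*}
Each third of $B_j$ has length at least $2/j^2$. So the first and the last third each contain a time at which $|d|\le9j\res$. We integrate between these two times and apply Lemma~\ref{lem:turn} on the middle third, with $\Theta=2/(j^2\ell)$. The result is
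\begin{align*}
\kappa\,j^{-6}\ell^3\le2\res^2/\ell^3+18\,j\res\,.
\end{align*}
Hence $\res\ge\kappa j^{-7}\ell^3$.
\end{prf}

\paragraph{Problem 3: One bound}
The constraints so far had small gradients. The exponent $3/2$ also occurs in the error of the optimal value for one linear bound with an inward-pointing control. Let $T=1$, $N=M^2$ with $M\ge5$, and take the uniform mesh with $h=1/N$.

Fix a smooth $1$-periodic function $\chi$ that rises from $0$ to $1$ on $[0,0.1]$, equals $1$ on $[0.1,0.2]$, falls to $0$ on $[0.2,0.3]$, and vanishes on $[0.3,1]$. Put $\varrho:=h/2$ and $p(t):=\varrho\,\chi(Mt)$. Then $p$ is bounded in $C^{1,1}$ independently of $N$. With $U$ the unit simplex in $\R^4$, we minimize
\begin{align*}
Q:=\int_0^1\big((y-p)u_1+2pu_3+yu_4\big)\dd t
\end{align*}
subject to $\dot y=u_1+u_2-u_3$, $y(0)=0$ and $y\ge0$.

\begin{prop}
Every feasible step control satisfies $Q\ge g^\star+h^{3/2}/640$.
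\end{prop}
\begin{prf}
We write $(\cdot)_\pm$ for positive and negative parts. The function $\frac12(p-y)_+^2$ vanishes at $t=0$ and $t=1$. We subtract its derivative from the integrand and add $p\,\dot p_+$, whose integral is $M\varrho^2/2$. This gives $Q+M\varrho^2/2=\int(D_1+D_2)$ with
\begin{align*}
D_1&:=(y-p)_+u_1+(p-y)_+u_2+\big(2p-(p-y)_+\big)u_3+yu_4\ \ge0\,,\\
D_2&:=\min\{y,p\}\,\dot p_++(p-y)_+\,\dot p_-\ \ge0\,.
\end{align*}
Both vanish for the following control, repeated in each period. Use $u_4=1$ until the plateau of $p$ begins, then $u_1=1$ until $y=\varrho$, then $u_2=1$ until $p$ has returned to $0$, then $u_3=1$ until $y=0$, and then $u_4=1$. So $g^\star=-M\varrho^2/2$.

It remains to show that a step control has $\int(D_1+D_2)\ge\varrho^2/160$ in each period. Consider the interval on which $p\ge3\varrho/4$. If $y\ge\varrho/4$ throughout its rising part, or $y\le\varrho/2$ throughout its falling part, then $\int D_2\ge\varrho^2/16$.

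Otherwise it contains a subinterval of length at least $\varrho/4$ on which $\varrho/4\le y\le\varrho/2$. There $D_1\ge(1-u_1)\varrho/4$. So either $\int D_1\ge\varrho^2/160$, or $u_1\ge0.9$ on a whole mesh interval of this period. In the latter case $\dot y\ge0.8$ on that interval, and
\begin{align*}
\int D_1\ge0.9\int_0^{2\varrho}(0.8s-\varrho)_+\dd s\ge\varrho^2/5\,.
\end{align*}
This settles all cases.
\end{prf}

For the optimal pair above we can take $\nu=\cO(M)$ and $|\Gamma|=\cO(Mh)$. Thus $\varepsilon=\cO(h^{3/2})$ in Theorem~\ref{thm:main}, which matches the lower bound.

\paragraph{Problem 4: Thin tube}
Finally we show that some restriction on first-order inequalities is necessary. Let $T=1$ and $U=[-1,1]^2\times[0,1]$. We minimize $z(1)$ subject to
\begin{align*}
\dot y_1=u_1\,,\quad\dot y_2=u_2\,,\quad\dot y_3=u_3\,,\quad\dot z=2u_3-y_1u_2\,,\qquad \pm y_1\le y_3\,,\quad\pm y_2\le y_3\,,
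\end{align*}
with $y(0)=(\varrho,-\varrho,\varrho)$, $z(0)=0$ and $\varrho:=2^{-13}/N$. The control $(0,0,1)$ points strictly inward for all four constraints.

\begin{prop}
Suppose $[0,1]$ can be split into $N$ intervals on each of which $u_2$ does not change sign. Then $z(1)-g^\star+2\res\ge2^{-15}/N$.
\end{prop}
\begin{prf}
Running counterclockwise at unit speed around the square $[-\varrho,\varrho]^2$, with $u_3=0$, is feasible. It encloses the area $4\varrho^2$ in each of $1/(8\varrho)$ turns. So $g^\star\le-\varrho/2$.

For the given control let $S:=y_3(1)+\res\ge\varrho$. Then $\|y_1\|_{L^2},\|y_2\|_{L^2}\le S$. Let $V_k$ be the variation of $y_2$ on the $k$th interval. There $y_2$ is monotone with $|\dot y_2|\le1$, so its square has integral at least $V_k^3/12$. H\"older's inequality gives
\begin{align*}
\|u_2\|_{L^2}^2\le\sum_kV_k\le N^{2/3}(12S^2)^{1/3}\,.
\end{align*}
Hence $\int y_1u_2\le S\min\{1,2(NS)^{1/3}\}$, and
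\begin{align*}
z(1)+2\res\ge2(S-\varrho)-S\min\{1,2(NS)^{1/3}\}\,.
\end{align*}
For $S\ge2\varrho$ the right-hand side is non-negative. For $S\le2\varrho$ it is at least $-4\varrho(2N\varrho)^{1/3}=-\varrho/4$.
\end{prf}

A piecewise polynomial control with $N$ coefficients per component satisfies the hypothesis, whatever its degrees and breakpoints. So for general first-order inequalities, no choice of degree or mesh guarantees an order above one.

\section{Final remarks}
We have determined the accuracy of step controls for path-constrained problems without assuming regularity of the optimal control. For state equations and higher-order inequalities the order is $3/2$. It drops to $1$ when arbitrary first-order inequalities are admitted, and it rises to $2$ on uniform meshes when the controlled fields commute. The upper bound $3/2$ needs no control authority over the constraints, because reweighting uses only velocities that the given trajectory already has.

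The results have limits. The orders are worst-case orders over bounded sets of data, and only Problem 2 is a single fixed instance. The lower bounds of Problems 1 to 3 concern step controls, so controls of higher degree might do better there. Mixed state-control constraints are not treated. Also, our theorems show that the non-linear program contains an accurate point, not that a local solver finds it.

One case seems especially worth further work: a single first-order inequality with an inward-pointing control and an arbitrary contact set. Theorem~\ref{thm:main} and Problem 3 place its order between $1$ and $3/2$, and we do not know the exact value.

\end{document}
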